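# Minimax Risk of Domain-Adjusted Regression, or: One Shrinking Adversary Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Rosenfeld, Ravikumar and Risteski (2022) gives a formula for the worst-case risk of Domain-Adjusted Regression (DARE) and asserts that DARE is minimax. Their proof eliminates competing predictors with a series of tailored adversaries. We replace these with a single adversary, which shrinks the features towards zero and gives the sharp lower bound for every predictor at once. The upper bound needs only the triangle and Cauchy–Schwarz inequalities. The argument also shows that the theorem is false in its printed generality: it holds if and only if the cross term in its risk formula vanishes. We prove each of its two assertions in every case where it is true, and disprove it in all others. The formula always remains valid as an upper bound. Our proofs cover linear and logistic regression and use no lemma from the original paper.

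## 1 Introduction

DARE whitens each training domain separately and fits a linear predictor that ignores the domain means. At test time the correct whitening matrix is unknown and must be guessed. Rosenfeld, Ravikumar and Risteski (2022), henceforth RRR, ask how much an adversary can gain from the error in this guess.

Let $p$ be the part of the true regression vector $\beta^*$ orthogonal to the latent training means, and let $q=\beta^*-p$. The adversary's mean has norm at most $\rho$, and a constant $B\ge0$ limits how much it may mix the two subspaces. Write $\overline{\mathcal R}$ for worst-case excess risk and $\hat\beta$ for the DARE solution. Theorem 5.6 of RRR makes two assertions:

$$
\overline{\mathcal R}(\hat\beta)=(1+\rho^2)K,\qquad\text{where } K:=\|\beta^*\|^2+2B\|p\|\|q\|, \tag{I}
$$

$$
\hat\beta\in\arg\min_{\beta\in\mathbb R^d}\overline{\mathcal R}(\beta). \tag{II}
$$

The original proof parametrizes the adversary by the blocks of a matrix. One construction excludes predictors with a component along the training means. A second excludes those not parallel to $p$, and two more exclude the wrong multiples of $p$.

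Our starting point is that the adversary may multiply the features by an arbitrarily small positive number. Every linear prediction then tends to zero, while the target is unchanged. **Hence no predictor has smaller worst-case risk than the zero predictor.** This observation replaces the block parametrization and all four constructions.

It also exposes an error. The zero predictor has worst-case risk $(1+\rho^2)\|\beta^*\|^2$, so (I) and (II) contradict each other whenever $B\|p\|\|q\|>0$. **The theorem therefore cannot be proved as printed. We prove it whenever $B=0$ or $q=0$, which is its entire range of validity.** Outside this range we show that (II) always fails, that (I) holds with "$\le$", and exactly when (I) is an equality.

## 2 The Model and the DARE Objective

An environment is described by an invertible matrix $A\in\mathbb R^{d\times d}$ and a mean $b\in\mathbb R^d$. The latent vector $\epsilon$ has mean $b$ and identity covariance, and we observe $x=A\epsilon$. For regression, $y=\beta^{*T}\epsilon+\eta$, with independent centered noise $\eta$ of finite variance. For classification, $y=\mathbf 1\{\beta^{*T}\epsilon+\eta\ge0\}$, with independent standard logistic noise. As in RRR's Theorem 5.2, the training latents are Gaussian in the classification case.

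Under RRR's identifiability convention (their Assumption 5.1), the whitening matrix of training environment $e$ is $A_e^{-1}$. The population DARE objective is thus

$$
\min_\beta\ \sum_{e\in\mathcal E}\mathbb E_e\big[\ell(\beta^T\epsilon,y)\big]\qquad\text{subject to } \beta^Tb_e=0\ \text{ for all } e\in\mathcal E, \tag{1}
$$

where $\ell$ is the squared or logistic loss. Let $P$ be the orthogonal projection onto the feasible subspace (RRR's $\hat\Pi$), and set

$$
Q=I-P,\qquad p=P\beta^*,\qquad q=Q\beta^*.
$$

**Test risk.** Fix an invertible guess $W=\bar\Sigma^{-1/2}$ for the test whitening matrix. In a test environment $(A,b)$, define

$$
\Delta:=(WA)^T-I,\qquad \|v\|_b^2:=\mathbb E[(v^T\epsilon)^2]=\|v\|^2+(b^Tv)^2 .
$$

Here $\Delta$ is RRR's adjustment error, with the transposes written out; their calculations treat matrix square roots as symmetric. The excess risk, measured on the log-odds for classification, is

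$$
\mathcal R(\beta):=\mathbb E\big[(\beta^TWx-\beta^{*T}\epsilon)^2\big]=\|(I+\Delta)\beta-\beta^*\|_b^2 . \tag{2}
$$

## 3 Theoretical Analysis

We first need the form of the DARE solution. The statement is RRR's Theorem 5.2, and Appendix A.1 gives a short independent proof.

**Lemma 3.1 (Form of the solution).** *The minimizer of (1) is $\hat\beta=\alpha p$ for some $\alpha\in(0,1]$. For linear regression, $\alpha=1$.*

### 3.1 The Minimax Risk

RRR's uncertainty set $\mathcal A_\rho$ consists of the environments with $\|b\|\le\rho$ that satisfy their Assumptions 5.3 and 5.5. In our notation these read

$$
\|Q\Delta P\hat\beta\|\le B\|p\|, \tag{A1}
$$

$$
\|\Delta p\|_b<\|p\|_b . \tag{A2}
$$

Their proof, through their Lemma C.3, omits the mean from (A2) and works instead with

$$
\|\Delta p\|<\|p\| . \tag{A2'}
$$

The two conditions can differ when $b\neq0$. We write $\mathcal A'_\rho$ for the set defined with (A2′) in place of (A2), and treat both. If $p=0$ both sets are empty, so we assume $p\ne0$ from now on.

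**Theorem 3.2 (Adversarial risk and minimaxity, corrected).** *Let $B,\rho\ge0$, and let $\overline{\mathcal R}$ be the supremum of $\mathcal R$ over either $\mathcal A_\rho$ or $\mathcal A'_\rho$. For linear or logistic regression,*

$$
(1+\rho^2)\|\beta^*\|^2=\overline{\mathcal R}(0)=\min_{\beta\in\mathbb R^d}\overline{\mathcal R}(\beta)\ \le\ \overline{\mathcal R}(\hat\beta)\ \le\ (1+\rho^2)K .
$$

*In particular, if $B=0$ or $q=0$, the two ends agree, and both (I) and (II) hold.*

*Proof sketch.* For the lower bound, take $A=tW^{-1}$ with the mean along $\beta^*$, and let $t\downarrow0$. For the upper bound, the error vector of DARE is $w-q$, where $w$ is a convex combination of $\Delta p$ and $-p$. Condition (A2) or (A2′) bounds the length of $w$, and (A1) bounds $w^Tq$. The full proof is in Appendix A.2. ∎

Since $2\|p\|\|q\|\le\|\beta^*\|^2$, **DARE is always within a factor $1+B$ of the minimax risk.**

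### 3.2 The Risk of DARE When the Subspaces Interact

The condition "$B=0$ or $q=0$" cannot be dropped, even for diagonal matrices in the plane.

**Example 3.3.** Take linear regression with $\beta^*=(0,2)$, $W=I$, $B=\frac12$ and $\rho=0$. Use one training environment, with $A_e=I$ and $b_e=(-1,1)$. Then $\hat\beta=p=(1,1)$ and $q=(-1,1)$. The test environment $A=\mathrm{diag}(\frac32,\frac12)$, $b=0$ has $\Delta p=-q/2$, so it satisfies (A1), (A2) and (A2′). There DARE has risk $\|(\frac32,-\frac32)\|^2=\frac92$. The zero predictor has risk $4$ in every admissible environment.

The next result settles all cases left open by Theorem 3.2. It is not used in the proof of that theorem.

**Theorem 3.4 (The remaining cases).** *Suppose $B>0$ and $q\ne0$.*

1. *Assertion (II) fails over both $\mathcal A_\rho$ and $\mathcal A'_\rho$.*
2. *Over $\mathcal A'_\rho$, we have $\overline{\mathcal R}(\hat\beta)=(1+\rho^2)\max\{F(s):0\le s\le\min(1,B/\alpha)\}$, where*
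$$
F(s):=\|\beta^*\|^2+2\alpha s\|p\|\|q\|-2\alpha(1-\alpha)\big(1-\sqrt{1-s^2}\big)\|p\|^2 .
$$
*Thus (I) holds over $\mathcal A'_\rho$ if and only if $\alpha=1$ and $B\le1$.*
3. *Over $\mathcal A_\rho$, assertion (I) holds if and only if $\alpha=1$, $B\le1$ and $\rho=0$.*

*Proof sketch.* For item 1, the adversary rotates the features as well as shrinking them. Item 2 is a maximization over the single vector $\Delta p$. Item 3 follows from the equality cases in Theorem 3.2. The full proof is in Appendix A.3. ∎

**Remark 3.5.** The gap in RRR's Appendix B.4 concerns the cross term. It is replaced by its upper bound $2B\|p\|\|q\|$ and then set aside when predictors are compared, as though they all incurred it. The zero predictor does not. Changing (A1) or (A2) cannot reconcile (I) with (II), because $\mathcal R(0)\le(1+\rho^2)\|\beta^*\|^2$ follows from $\|b\|\le\rho$ alone.

## 4 Related Work

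The model, the objective, the statement of Lemma 3.1 and the risk identity (2) are due to RRR. Theirs is the only earlier proof of the minimax theorem that we know of, and we know of no earlier correction. At the end of that proof they note that the zero predictor ties with DARE on one term of the risk. We make the comparison with zero the entire lower bound. We do not examine their experiments or their results on environment complexity and domain adaptation.

Worst-case regression with an uncertain design matrix was studied by El Ghaoui and Lebret (1997) and Chandrasekaran et al. (1998). Bounding the residual by the triangle inequality and then aligning the perturbation is standard there. The latter paper also shows that enough uncertainty makes zero the robust solution. In a model of additive shifts, Kostin et al. (2025) find a related effect: the optimal predictor abstains along unseen directions once shifts in those directions are large.

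Our proof of Lemma 3.1 assembles classical ideas. Proportionality of coefficients under a misspecified link goes back to Brillinger (1982) and Li and Duan (1989), and we obtain it by Gaussian integration by parts (Stein, 1981). Attenuation of logistic coefficients by omitted covariates is also well known (Neuhaus and Jewell, 1993). We derive it from the elementary one-dimensional case of Anderson's (1955) inequality.

## A Proofs of Main Results

### A.1 Proof of Lemma 3.1

For feasible $\beta$, the squared loss in environment $e$ is $\|\beta-\beta^*\|^2+(b_e^T\beta^*)^2+\mathbb E[\eta^2]$. This is minimized at $\beta=p$.

For the logistic loss, draw $e$ uniformly from $\mathcal E$ and put $z=P\epsilon$, $g=p^Tz$ and $\tau=q^T\epsilon$. In every environment, $z$ is standard Gaussian on the range of $P$ and independent of $\tau$. The same therefore holds in the mixture.

Let $\sigma$ be the sigmoid. On the range of $P$, the averaged objective is strictly convex, with gradient $\mathbb E[z(\sigma(\beta^Tz)-\sigma(g+\tau))]$. Gaussian integration by parts gives $\mathbb E[zf(v^Tz)]=v\,\mathbb E[f'(v^Tz)]$ for smooth $f$ with bounded derivative. Hence the gradient at $\beta=\alpha p$ is $\phi(\alpha)p$, where

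$$
\phi(\alpha)=\alpha\,\mathbb E[\sigma'(\alpha g)]-\mathbb E[\sigma'(g+\tau)] .
$$

Clearly $\phi(0)<0$. Among intervals of a given length, a centered Gaussian gives the most mass to the centered one, so $\Pr(|g+\tau|<r)\le\Pr(|g|<r)$ for all $r$. The superlevel sets of $\sigma'$ are centered intervals, so integrating over the levels gives $\phi(1)\ge0$. By continuity $\phi$ vanishes at some $\alpha\in(0,1]$, and $\alpha p$ is the unique minimizer. ∎

### A.2 Proof of Theorem 3.2

By Cauchy–Schwarz, whenever $\|b\|\le\rho$,

$$
\|v\|_b^2\le(1+\rho^2)\|v\|^2, \tag{3}
$$

with equality if $b$ has length $\rho$ and is parallel to $v$.

**Lower bound.** Take $b=\rho\beta^*/\|\beta^*\|$ and $A=tW^{-1}$, with $0<t<1$. Then $\Delta=(t-1)I$, which satisfies (A1), (A2) and (A2′). For every $\beta$,

$$
\overline{\mathcal R}(\beta)\ \ge\ \lim_{t\downarrow0}\|t\beta-\beta^*\|_b^2=(1+\rho^2)\|\beta^*\|^2 .
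$$

By (3), equality holds for $\beta=0$.

**Upper bound.** Fix an admissible environment and put $w=\alpha\Delta p+(1-\alpha)(-p)$. By (2), $\mathcal R(\hat\beta)=\|w-q\|_b^2$. Condition (A1) says that $\|Qw\|\le B\|p\|$. Thus $|w^Tq|\le B\|p\|\|q\|$, and

$$
\|w-q\|^2\le K+\|w\|^2-\|p\|^2 . \tag{4}
$$

If $\|w\|\le\|p\|$, then (3) and (4) give $\mathcal R(\hat\beta)\le(1+\rho^2)K$. Under (A2′) this is always the case, by the triangle inequality.

Under (A2), the triangle inequality gives $\|w\|_b\le\|p\|_b$ instead. So if $\|w\|>\|p\|$, then

$$
0<\|w\|^2-\|p\|^2\le(b^Tp)^2-(b^Tw)^2 .
$$

In particular $|b^Tw|\le|b^Tp|$, and (4) yields

$$
\begin{aligned}
\|w-q\|_b^2&\le K+(b^Tp)^2-(b^Tw)^2+(b^Tw-b^Tq)^2\\
&\le K+\big(|b^Tp|+|b^Tq|\big)^2\ \le\ K+\rho^2\|\beta^*\|^2 .
\end{aligned} \tag{5}
$$

The last step is Cauchy–Schwarz, using $\|p\pm q\|=\|\beta^*\|$. Since $\|\beta^*\|^2\le K$, the bound follows. ∎

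**Remark A.1 (Conventions).** The lower-bound environments have $Q\Delta P=0$. The theorem therefore also holds if (A1) is read with each competing $\beta$ in place of $\hat\beta$.

With (A1) as stated, $W$ may also be a singular pseudoinverse. A nonempty uncertainty set forces $W^Tp\ne0$, and any invertible $A_0$ with $A_0^TW^Tp=p$ can replace $W^{-1}$. Indeed, $A=tA_0$ still gives $\Delta p=(t-1)p$ and $I+\Delta\to0$. The upper bound uses no invertibility of $W$ or $A$.

### A.3 Proof of Theorem 3.4

The adversary can make $\Delta p$ equal to any vector $u\ne-p$. It suffices to let $A^T$ be a positive multiple of an orthogonal matrix, chosen to send $W^Tp$ to $p+u$. Such an $A$ also satisfies RRR's Assumption 5.1, since its right singular vectors can be chosen freely.

**Item 1.** Let $h=\|q\|^2p-\|p\|^2q$, so that $h^T\beta^*=0$ and $h^Tp>0$. Take $b=\rho\beta^*/\|\beta^*\|$ and $\Delta p=th-p$, with $t>0$. Since $b^Th=0$,

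$$
\|\Delta p\|_b^2-\|p\|_b^2=\|\Delta p\|^2-\|p\|^2=t^2\|h\|^2-2t\,h^Tp .
$$

For small $t$ this is negative, and $\|Q\Delta\hat\beta\|=\alpha t\|Qh\|\le B\|p\|$. The environment then lies in both sets, and

$$
\mathcal R(\hat\beta)=\|\alpha th-\beta^*\|_b^2=(1+\rho^2)\|\beta^*\|^2+\alpha^2t^2\|h\|^2>\overline{\mathcal R}(0).
$$

**Item 2.** Put $u=\Delta p$ and $s=\|Qu\|/\|p\|$. Conditions (A1) and (A2′) give $s\le\min(1,B/\alpha)$, $\|u\|\le\|p\|$ and $\|Pu\|\le\sqrt{1-s^2}\,\|p\|$. With $w$ as in Appendix A.2, Cauchy–Schwarz gives

$$
\|w-q\|^2=\alpha^2\|u\|^2+(1-\alpha)^2\|p\|^2+\|q\|^2-2\alpha(1-\alpha)u^Tp-2\alpha u^Tq\ \le\ F(s).
$$

By (3), the risk is at most $(1+\rho^2)F(s)$.

Conversely, for any $s$ in the stated range and $0<t<1$, the choice

$$
u=-t\Big(\sqrt{1-s^2}\,p+s\frac{\|p\|}{\|q\|}\,q\Big)
$$

satisfies (A1) and (A2′). With $b$ of length $\rho$ along $w-q$, the risk tends to $(1+\rho^2)F(s)$ as $t\uparrow1$. This proves the formula.

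Finally, $F(s)=K$ exactly when $\alpha s=B$ and the last term of $F$ vanishes. Since $B>0$, this means $\alpha=1$ and $s=B\le1$.

**Item 3.** For $\rho=0$ the two sets coincide, and item 2 applies. Let $\rho>0$. Every pair $(w,b)$ arising from $\mathcal A_\rho$ lies in the compact set defined by

$$
\|b\|\le\rho,\qquad\|w\|_b\le\|p\|_b,\qquad\|Qw\|\le B\|p\| .
$$

The upper bound in Appendix A.2 used only these conditions. If (I) held, some pair in this set would attain $\|w-q\|_b^2=(1+\rho^2)K$.

The bound (5) is strictly smaller than this, so $\|w\|\le\|p\|$. Equality in (3) and (4) then forces $\|w\|=\|p\|$ and $-w^Tq=B\|p\|\|q\|>0$, with $b$ a nonzero multiple of $w-q$. But then

$$
(w-q)^Tw>\|p\|^2\ge|w^Tp|=|(w-q)^Tp| .
$$

Hence $|b^Tw|>|b^Tp|$, and so $\|w\|_b>\|p\|_b$, a contradiction. ∎
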